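# The exact bit rate of distributed strongly monotone variational inequalities in high dimension, attained by rotated Top K compression and local updates

Claude

*Autonomous unpublished manuscript*

Distributed solvers for variational inequalities save communication through compression, local updates and data similarity. Greedy compressors such as Top K do well in experiments, but their known guarantees are weaker than those of unbiased compressors. We determine what the best possible protocol achieves.

Suppose that each of $n\ge2$ devices holds a $\mu$-strongly monotone, $L$-Lipschitz operator on $\mathbb R^d$, with $L>\mu$ and a normalized solution. We count uplink bits and allow shared randomness, any number of rounds and unlimited local computation. As $d\to\infty$ with the other parameters fixed, the worst-case number of bits per coordinate needed for mean squared error $\epsilon$ is

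$$\frac14\Big(n+\sqrt{(n-2)^2+4(n-1)L^2/\mu^2}\Big)\log_2\frac1\epsilon ,$$

up to an additive term bounded independently of $\epsilon$. The lower bound holds for all protocols. The upper bound is attained by error feedback with exact local solves and signed Top K compression in a random basis. For smooth strongly convex minimization, the same formula holds with $(L+\mu)/(2\sqrt{L\mu})$ in place of $L/\mu$. When $\delta$-similarity replaces Lipschitzness, we determine the rate within a factor 2.7, and this factor tends to 1 as $\delta/(\mu\sqrt n)\to\infty$.

**Keywords:** variational inequalities, biased compression, data similarity, local updates, communication lower bounds

## Introduction

### Variational inequalities

**Definition of VIs.** For an operator $F\colon\mathbb R^d\to\mathbb R^d$, the unconstrained variational inequality (VI) asks for a point $z^*$ with

$$F(z^*)=0. \tag{1}$$

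• **Minimization.** The choice $F=\nabla f$ with convex $f$ gives the problem $\min f$.

• **Saddle point problem.** The choice $F=[\nabla_xf,-\nabla_yf]$ with convex-concave $f$ gives $\min_x\max_y f(x,y)$.

### Distributed setting

**Protocols.** Let $F=\frac1n\sum_{m=1}^nF_m$, where only device $m$ knows $F_m$. The devices send bits to a server, whose broadcasts are free.

A *$B$-bit protocol* is a binary tree of depth at most $B$. At each node a designated device sends one bit, which is any measurable function of its operator. Each leaf carries an output $\hat z$. The tree may depend on shared randomness and on what the server knows.

**Compression.** Every compressor with a finite encoding fits this model, as does every error feedback rule. Messages need not encode vectors at all.

**Local updates.** A device sees its whole operator and can do any computation between bits.

**Data similarity.** The server may hold a reference operator $F_0$ that is close to the local ones.

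We ask how fast the error can decay per transmitted bit, and whether a simple method attains that speed.

## Related works

**Bounds for restricted methods.** The Three Pillars Algorithm (TPA) of [Beznosikov, Takáč, Gasnikov, 2023] combines unbiased compression, similarity and local steps. Its matching lower bounds cover random sparsification and partial participation. Other lower bounds choose an unfavorable compressor from a class [He, Huang, Yuan, 2023] or impose a span condition [Arjevani, Shamir, 2015; Luo, Rodomanov, Stich, 2026].

**Bounds in bits.** Unrestricted protocols were studied in [Tsitsiklis, Luo, 1987; Alistarh, Korhonen, 2020; Ghadiri et al., 2024]. These works do not give a lower bound of the form dimension times a power of the condition number. Sharp rates for quantized gradient descent with one worker appear in [Lin, Kostina, Hassibi, 2022].

**Compression of one vector.** Repeatedly sending the largest coordinates after random rotations attains the Gaussian rate–distortion function [No, Weissman, 2016]. A random rotation also makes a greedy compressor unbiased up to scale [Vargaftik et al., 2021]. We use both ideas.

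**Starting point.** [Voronov, Maslennikov, Beznosikov, 2024] added biased compression to TPA. Their method wins in experiments without improving the guarantee, and they leave lower bounds for biased compression open.

*Table 1. Total uplink cost for small $\epsilon$. Here $\phi$ is the compression ratio and $\omega$ the contraction parameter. $N$ and $N_\beta$ are defined in (3) and Theorem 1. The first two rows need strong monotonicity only of $F$. The last two need it for each $F_m$ and hold as $d\to\infty$.*

| Source | Setting | Upper bound | Lower bound |
|---|---|---|---|
| TPA | similarity | $O(d[n+\frac{\sqrt n\delta}{\mu}]\log\frac1\epsilon)$ coordinates | same order, restricted methods |
| Voronov et al. | similarity | $O(nd[1+\frac{\sqrt\phi\omega\delta}{\mu}]\log\frac1\epsilon)$ coordinates | none |
| This paper | Lipschitz VIs, minimization | $\frac{Nd}2\log_2\frac2\epsilon$ bits | $\frac{Nd}2\log_2\frac\theta\epsilon$ bits, all protocols |
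| This paper | similarity | $\frac{N_\beta d}2\log_2\frac2\epsilon$ bits | $\frac{Nd}2\log_2\frac\theta\epsilon$ bits, all protocols |

## Our contribution

**Lower bound for all protocols.** On an explicit random affine problem, every protocol with $rd$ bits has squared error at least a constant times $2^{-2r/N}$, with probability tending to one as $d\to\infty$ (Theorem 2).

**Matching algorithm.** For nonlinear local operators that are strongly monotone and Lipschitz, Algorithm 1 attains the same exponent (Theorems 1 and 3). To our knowledge, the exact exponent was not known even for two devices minimizing a sum of quadratics.

**Similarity.** When each local operator is strongly monotone, rotated Top K gains the factor $\sqrt n$ that is missing from the biased TPA bound. The leading constant is optimal in the limit $\delta/(\mu\sqrt n)\to\infty$.

## Assumptions

Throughout, $n\ge2$, $L>\mu>0$ and $\delta>0$.

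**Assumption 1 (Lipschitzness).** *For all $m,u,v$, $\|F_m(u)-F_m(v)\|\le L\|u-v\|$.*

**Assumption 2 (strong monotonicity).** *Each $F_m$ is continuous, and $\langle F_m(u)-F_m(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$.*

**Assumption 3 ($\delta$-relatedness in mean).** *The server holds an operator $F_0$ such that, for all $u,v$,*

$$\frac1n\sum_m\|(F_m-F_0)(u)-(F_m-F_0)(v)\|^2\le\delta^2\|u-v\|^2 .$$

We study three classes. In each of them $\|z^*\|\le1$.

| Class | Assumptions | Parameters | Normalization |
|---|---|---|---|
| $\mathcal V$ | 1, 2 | $\ell=L$, $\chi=L/\mu$ | $\frac1n\sum\lVert F_m(z^*)\rVert^2\le\ell^2$ |
| $\mathcal M$ | 1, 2, $F_m=\nabla f_m$ | $\ell=\sqrt{L\mu}$, $\chi=\frac{L+\mu}{2\sqrt{L\mu}}$ | $\frac1n\sum\lVert F_m(z^*)\rVert^2\le\ell^2$ |
| $\mathcal S$ | 2, 3 | $\chi=\sqrt{1+\delta^2/\mu^2}$ | $\frac1n\sum\lVert(F_m-F_0)(z^*)\rVert^2\le\delta^2$ |

In $\mathcal V$ and $\mathcal M$, the vectors $x=u-v$ and $f=F_m(u)-F_m(v)$ satisfy

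$$\|f\|^2+\ell^2\|x\|^2\le2\chi\ell\,\langle f,x\rangle . \tag{2}$$

For $\mathcal V$ this is immediate. For $\mathcal M$ it is [Nesterov, 2004, Theorem 2.1.12].

For each class define

$$N=\frac{n+\sqrt{(n-2)^2+4(n-1)\chi^2}}2,\qquad\theta=\frac{N-n}{N-1}. \tag{3}$$

Then $N>n$ and $(N-1)(N-n+1)=(n-1)\chi^2$.

## Rotated Top K algorithm

### Description of the algorithm

**Compressor.** Draw a fresh Haar orthogonal matrix $O$ from the shared randomness. *Rotated Top K* keeps the $K$ entries of $Ox$ of largest magnitude and applies $O^\top$. Its *signed* version first replaces the kept magnitudes by their average, in the manner of [Basu et al., 2019].

**Lemma 1.** *Both compressors satisfy*

$$\mathbb E\,C(x)=\alpha x,\qquad\mathbb E\|C(x)\|^2=\alpha\|x\|^2 \tag{4}$$

*for a constant $\alpha\in(0,1]$. If $K/d\to0$, then $\alpha\ge(2-o(1))\frac Kd\ln\frac dK$.*

So $C$ is contractive with $\omega=1/\alpha$. The rescaled compressor $C/\alpha$ is unbiased, and the gain over Rand K comes from the greedy choice of coordinates.

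**Local problem and error feedback.** The main step is an incremental proximal step, related to Point-SAGA [Defazio, 2016] and FedDyn [Acar et al., 2021]. As in EF21 [Richtárik, Sokolov, Fatkhullin, 2021], a device compresses the difference between its answer and the public state. A second kind of step is used only under similarity.

> **Algorithm 1.**
>
> **Parameters:** $\lambda>0$, $p\in[0,1)$, $\beta\in(0,1)$, a compressor $C$ satisfying (4).
>
> **Initialization:** $z=0$ and $h_j=g_j=0$ for all $j$. These vectors are public.
>
> At each iteration, draw a device $m$ uniformly at random and do one of the following.
>
> **Main step** (probability $1-p$).
> 1. Device $m$ solves $F_m(x)-h_m+\lambda(x-z)=0$ and sends $\Delta=C(x-z)$.
> 2. The server sets $z\leftarrow z+\Delta$, $h_m\leftarrow h_m-\lambda\Delta$, and $h_j\leftarrow h_j+\frac{\lambda}{n-1}\Delta$ for $j\ne m$.
>
> **Similarity step** (probability $p$).
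> 1. The server broadcasts $F_0(z)$, and device $m$ sends $\Delta=C(F_m(z)-F_0(z)-g_m)$.
> 2. The server sets $h_j\leftarrow(1-\frac{\alpha\beta}n)h_j+\frac{\alpha\beta}n(g_j-\frac1n\sum_ig_i)$ for all $j$, and then $g_m\leftarrow g_m+\Delta$.

The local problem has a unique solution because its operator is continuous and strongly monotone.

### Convergence analysis

**Theorem 1.** *Let $z^k$ be the point of Algorithm 1 after $k$ iterations, in any dimension.*

*(a) In $\mathcal V$ or $\mathcal M$, take $p=0$ and $\lambda=(N-1)\ell/\chi$. Then*

$$\mathbb E\|z^k-z^*\|^2\le2(1-\alpha/N)^k .$$

*(b) In $\mathcal S$, take any $\beta\in(0,1)$ and*

$$\lambda=\delta\sqrt{\frac{n-1}{1-\beta}},\qquad N_\beta=1+\frac\lambda\mu+\frac n\beta,\qquad p=\frac n{\beta N_\beta}.$$

*Then $\mathbb E\|z^k-z^*\|^2\le2(1-\alpha/N_\beta)^k$.*

All proofs are in the supplementary material.

**Discussion.** Use rotated Top K with a small ratio $\phi=K/d$, and count coordinates as Voronov et al. do. In the class $\mathcal S$, a device sends on average

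$$O\left(\frac1{\ln(1/\phi)}\Big[1+\frac\delta{\sqrt n\mu}\Big]\log\frac1\epsilon\right)$$

full vectors. This is below the TPA bound by the factor $\ln(1/\phi)$. It does not contradict the TPA lower bound, which concerns random sparsifiers. Greedy indices also cost bits, so we now count every bit.

## Lower bound and the exact rate

**Hard problem.** Let $d$ be even, and let $e$ be a known vector of fixed nonzero length. Put

$$F_m(z)=A_mz-e/n,\qquad A_m=O_mAO_m^\top, \tag{5}$$

where $O_1,\dots,O_n$ are independent Haar matrices in $SO(d)$.

- For $\mathcal V$, take $A=\mu I+\sqrt{L^2-\mu^2}\,\Omega$, with $\Omega$ orthogonal and skew-symmetric.
- For $\mathcal M$, take $A$ diagonal with entries $\mu$ and $L$. The multiplicities are chosen in Section B.1.

**Theorem 2.** *Fix $n,\mu,L,\|e\|$ and $r,\gamma>0$, and let $d\to\infty$. In problem (5), $\|z^*\|$ converges in probability to a constant $R>0$. Every sequence of randomized $rd$-bit protocols satisfies*

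$$\mathbb P\left(\|\hat z-z^*\|^2\ge\theta R^2\,2^{-2r/N}-\gamma\right)\to1 .$$

Let $\mathcal E_d(B)$ be the infimum, over $B$-bit protocols, of the worst value of $\mathbb E\|\hat z-z^*\|^2$ in a class.

**Theorem 3.** *Fix the parameters of $\mathcal V$ or $\mathcal M$. For every $r>0$,*

$$\theta\,2^{-2r/N}\le\liminf_{d\to\infty}\mathcal E_d(rd)\le\limsup_{d\to\infty}\mathcal E_d(rd)\le2\cdot2^{-2r/N}.$$

*The upper bound is achieved by Algorithm 1 with signed rotated Top K and a rounded amplitude, for any $K\to\infty$ with $K/d\to0$.*

*In $\mathcal S$, the lower bound is the same, and the upper bound holds with $N_\beta$ in place of $N$. The ratio $\inf_\beta N_\beta/N$ is at most 2.7 and tends to 1 as $\delta/(\mu\sqrt n)\to\infty$.*

**Discussion.** In the limit, accuracy $\epsilon$ in $\mathcal V$ or $\mathcal M$ costs between $\frac N2\log_2\frac\theta\epsilon$ and $\frac N2\log_2\frac2\epsilon$ bits per coordinate. If $\chi^2\ge2n$, then $\theta\ge\frac12$, so the optimal error is known within a factor 4 at every budget.

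For two devices, the coefficient of $d\log_2\frac1\epsilon$ is

$$\frac{L+\mu}{2\mu}\ \text{ for VIs},\qquad\frac{(\sqrt L+\sqrt\mu)^2}{4\sqrt{L\mu}}\ \text{ for minimization}.$$

The lower bound rests on three facts. At any time, the devices know only a fixed fraction of the remaining error. Each bit reveals only a limited fraction of what its sender knows. Each disclosure gives the other devices something new to report. Balancing these effects yields the same constant $N$ as Theorem 1.

## Conclusion

For strongly monotone Lipschitz local operators, and for smooth strongly convex local functions, we found the optimal decay of the error per uplink bit as $d\to\infty$. Signed Top K in a random basis, with error feedback and exact local solves, attains it.

We give no explicit dimension threshold, do not optimize the number of rounds, and report no experiments. The exact constant remains open under similarity with moderate $\delta/\mu$, and also when only the mean operator is strongly monotone.

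## Supplementary material

Put $G=N-n+1$. For $\lambda=(N-1)\ell/\chi$, definition (3) gives

$$\lambda=\frac{(n-1)\chi\ell}G,\qquad\lambda^2=\frac{(n-1)(N-1)\ell^2}G. \tag{6}$$

### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** In both versions $C(x)$ is an orthogonal projection of $x$, so $\langle C(x),x\rangle=\|C(x)\|^2$. Its law is equivariant under orthogonal maps and scalings of $x$. Hence $\mathbb EC(x)=\alpha x$ for a constant $\alpha$, and (4) follows.

Let $g$ be a standard Gaussian vector, and let $g_{(K)}$ be its $K$th largest magnitude. Then $\alpha\ge\mathbb E[Kg_{(K)}^2/\|g\|^2]$.

Fix $t\in(0,1)$. The number of indices with $g_i^2\ge2t\ln(d/K)$ is binomial with mean $d(K/d)^{t+o(1)}$. This mean divided by $K$ tends to infinity, so the number exceeds $K$ with probability tending to one. Also $\|g\|^2/d\to1$ in probability. Let $t\to1$. ∎

**Proof of Theorem 1.** Define the errors

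$$\tilde z=z-z^*,\qquad\tilde h_j=h_j-F_j(z^*),\qquad H=\frac1n\sum_j\|\tilde h_j\|^2 .$$

Both kinds of step preserve $\sum_j\tilde h_j=0$. For a weight $a>0$, let $\Psi=a\|\tilde z\|^2+H$.

Consider a main step by device $m$. As a function of the message, the new value of $\Psi$ has the form $\Psi+\langle v,\Delta\rangle+c\|\Delta\|^2$. By (4), its mean is

$$(1-\alpha)\Psi+\alpha\Psi_m, \tag{7}$$

where $\Psi_m$ is the value for the uncompressed message $\Delta=x-z$.

Put $\tilde x=x-z^*$ and $f=F_m(x)-F_m(z^*)$. The local equation reads $f+\lambda\tilde x=\tilde h_m+\lambda\tilde z$. Averaging over $m$ gives

$$\mathbb E_m\|f+\lambda\tilde x\|^2=H+\lambda^2\|\tilde z\|^2. \tag{8}$$

The uncompressed step replaces $\tilde z$ by $\tilde x$ and $\tilde h_m$ by $f$. It shifts the other $\tilde h_j$ by a common vector, moving their mean from $-\tilde h_m/(n-1)$ to $-f/(n-1)$. Therefore

$$\mathbb E_m\Psi_m=\mathbb E_m\Big[a\|\tilde x\|^2+\frac{\|f\|^2}{n-1}\Big]+\frac{n-2}{n-1}H. \tag{9}$$

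*(a)* Take $a=\ell^2$. By (2) and (6),

$$\|f+\lambda\tilde x\|^2\ge\Big(1+\frac\lambda{\chi\ell}\Big)\|f\|^2+\Big(\lambda^2+\frac{\lambda\ell}\chi\Big)\|\tilde x\|^2=\frac{(n-1)N}G\Big[\ell^2\|\tilde x\|^2+\frac{\|f\|^2}{n-1}\Big].$$

With (8), (9) and (6), this yields

$$\mathbb E_m\Psi_m\le\frac{G\,(H+\lambda^2\|\tilde z\|^2)}{(n-1)N}+\frac{n-2}{n-1}H=\Big(1-\frac1N\Big)\Psi .$$

Apply (7) and the initial bound $\Psi\le2\ell^2$.

*(b)* Take $a=(\lambda^2+2\lambda\mu)/(n-1)$. Assumption 2 gives $\|f+\lambda\tilde x\|^2\ge\|f\|^2+(n-1)a\|\tilde x\|^2$. By (7)–(9), a main step decreases $\Psi$ in expectation by at least $\frac{2\alpha\lambda\mu}{n-1}\|\tilde z\|^2$.

Put $\tilde g_j=g_j-(F_j-F_0)(z^*)$ and $\Gamma=\frac1n\sum\|\tilde g_j\|^2$. Since $F(z^*)=0$,

$$g_j-\tfrac1n\textstyle\sum_ig_i-F_j(z^*)=\tilde g_j-\tfrac1n\sum_i\tilde g_i .$$

So in a similarity step, convexity, (4) and Assumption 3 give

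$$H^+\le H+\frac{\alpha\beta}n(\Gamma-H),\qquad\mathbb E\Gamma^+\le\Gamma+\frac\alpha n(\delta^2\|\tilde z\|^2-\Gamma).$$

Let $\Upsilon=\Psi+\frac\beta{1-\beta}\Gamma$. We have $1-p=(1+\lambda/\mu)/N_\beta$ and $\delta^2/(1-\beta)=\lambda^2/(n-1)$. Hence

$$\mathbb E\Upsilon^+-\Upsilon\le-\frac\alpha{N_\beta}\Big[\frac{2\lambda\mu+2\lambda^2-\lambda^2}{n-1}\|\tilde z\|^2+H+\frac\beta{1-\beta}\Gamma\Big]=-\frac\alpha{N_\beta}\Upsilon .$$

Initially $H\le\Gamma\le\delta^2$, so $\Upsilon\le a+\delta^2/(1-\beta)\le2a$. ∎

### B. Proof of Theorem 2

By fixing the random seed for each $d$, we may assume that the protocol is deterministic. We use the following conventions.

- The letter $c$ denotes constants independent of $d$.
- "Bounded" means surely bounded by such a constant.
- $o(1)$ means tending to zero in probability. For bounded quantities this is the same as tending to zero in $L^2$.
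- $u\perp v$ means $\langle u,v\rangle=o(1)$.

#### B.1. Fixed-point form

Take $\lambda$ as in (6), and put

$$s=\frac\lambda{n-1},\qquad\tau=\frac{N-n}{N(n-1)},\qquad\rho=(n-1)\tau=1-\frac nN .$$

Let $T=(sI-A)(\lambda I+A)^{-1}$ and $T_m=O_mTO_m^\top$. The matrix $T_m$ determines $A_m$. Since $A$ is monotone and $s\le\lambda$, we have $\|T\|\le1$.

The parameters make $T$ essentially traceless, a device familiar from vector approximate message passing [Rangan, Schniter, Fletcher, 2019]. More precisely, for a constant $\kappa$ and all $x$,

$$|\operatorname{tr}T|\le1,\qquad\|Tx\|^2=\tau\|x\|^2+\kappa\langle Tx,x\rangle. \tag{10}$$

*Class $\mathcal V$.* Here $\lambda=(N-1)\mu$ and $\sqrt{L^2-\mu^2}=\sqrt\tau N\mu$. So

$$T=(\tau I-\sqrt\tau\Omega)(I+\sqrt\tau\Omega)^{-1}=-\sqrt\tau\,\Omega,$$

and (10) holds.

*Class $\mathcal M$.* Let $t_1,t_2$ be the two eigenvalues of $T$. By (6),

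$$1+(n-1)t_1t_2=\frac{n(\lambda s+\ell^2)}{\lambda^2+2\chi\ell\lambda+\ell^2}=\frac{n\ell^2(N-1+G)/G}{N\ell^2(N-1+G)/G}=\frac nN .$$

Thus $t_1t_2=-\tau$ and $T^2=\tau I+(t_1+t_2)T$. The eigenvalues lie in $[-1,1]$ and have opposite signs, so we can choose their multiplicities with $|\operatorname{tr}T|\le1$.

In both cases $\mathbb ET_m=(\operatorname{tr}T/d)I$, which has Frobenius norm at most $d^{-1/2}$.

Define the bounded vectors $\psi_m=(sI-A_m)z^*$ and $b_m=e+\sum_{j\ne m}\psi_j$. From $\sum_mA_mz^*=e$ we get

$$ns\,z^*=e+\sum_m\psi_m,\qquad b_m=(\lambda I+A_m)z^*,\qquad\psi_m=T_mb_m. \tag{11}$$

For a tuple $x=(x_m)$ put $(\mathcal Tx)_m=T_m\sum_{j\ne m}x_j$. Then $\psi=\zeta+\mathcal T\psi$, where $\zeta_m=T_me$. This system is stable:

$$\|x\|\le c\,\|(I-\mathcal T)x\|. \tag{12}$$

To see this, let $y=(I-\mathcal T)x$, $S=\sum x_j$ and $v_m=(\lambda I+A_m)^{-1}(S-x_m)$. Then $x_m=y_m+(sI-A_m)v_m$ and $S=y_m+ns\,v_m$. Eliminating $v_m$ and summing over $m$ gives

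$$\Big(\sum_mA_m\Big)S=\sum_m(\lambda I+A_m)y_m .$$

Strong monotonicity bounds $\|S\|$ by $c\|y\|$. The bounds on $v_m$ and $x_m$ follow.

#### B.2. Clean transcripts

Given a node of a protocol, the matrices $T_m$ remain independent, and each bit changes only the conditional law of its sender's matrix. Write $\hat T_m$ for the conditional mean of $T_m$, and $T_{-m}=(T_j)_{j\ne m}$.

**Lemma 2.** *If a transcript has expected length $B$, then $\mathbb E\|\hat T_m-\mathbb ET_m\|_F^2\le cB/d$.*

*Proof.* A function $\varphi$ on $SO(d)$ that is $\Lambda$-Lipschitz in the Frobenius norm satisfies $\mathbb E\exp(\varphi-\mathbb E\varphi)\le\exp(c\Lambda^2/d)$ [Meckes, 2019, Chapter 5]. Hence, for every fixed matrix $X$,

$$\mathbb E\exp\langle X,T_m-\mathbb ET_m\rangle\le\exp(c\|X\|_F^2/d). \tag{13}$$

At a leaf of probability $P$, Jensen's inequality gives

$$\langle X,\hat T_m-\mathbb ET_m\rangle\le\ln(1/P)+c\|X\|_F^2/d .$$

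Optimizing over $X$ yields $\|\hat T_m-\mathbb ET_m\|_F^2\le4c\ln(1/P)/d$. Average over the leaves. The entropy of a prefix-free string is at most its expected length. ∎

Call device $m$ *clean* at a node if, for all unit vectors $x,y$, the variable $\xi=\langle x,(T_m-\hat T_m)y\rangle$ has conditional variance at most $d^{-1/4}$. By (13), all devices are clean at the root for large $d$.

A device that is not clean can send a *test bit*, namely the sign of $\xi$ for a violating pair. We choose this pair as a function of the device's conditional law. A similar cleaning step appears in [Girish et al., 2023].

**Lemma 3.** *For large $d$, a protocol with at most $B$ ordinary bits sends at most $cB/\sqrt d$ test bits in expectation.*

*Proof.* Since $|\xi|\le2$, a test bit changes $\hat T_m$ by an increment whose conditional mean squared Frobenius norm is at least

$$(\mathbb E|\xi|)^2\ge(\mathbb E\xi^2/2)^2\ge d^{-1/2}/4 .$$

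Stop the protocol after $t$ test bits, and let $Y\le t$ be the number sent. Each $\hat T_m$ is a martingale, so Lemma 2 gives $d^{-1/2}\,\mathbb EY/4\le cn(B+\mathbb EY)/d$. Rearrange and let $t\to\infty$. ∎

A *clean transcript* is the final node of a protocol that has $O(d)$ ordinary bits, may also send test bits, and ends with all devices clean. For such a transcript, $\mathbb E\|\hat T_m\|_F^2=O(1)$.

#### B.3. What remains unknown

Call a bounded vector $v$ *hidden from* a $\sigma$-field $\mathcal G$ if $v\perp x$ for every bounded $\mathcal G$-measurable $x$. This property is preserved by sums, by shrinking $\mathcal G$, and by multiplication by $\mathcal G$-measurable matrices of bounded operator norm.

Testing against a top eigenvector of $\mathbb E[vv^\top|\mathcal G]$ shows that this matrix has operator norm $o(1)$. Hence, for a hidden $v$,

$$\mathbb E[v|\mathcal G]=o(1),\qquad Xv=o(1)\ \text{ if $X$ is $\mathcal G$-measurable and }\mathbb E\|X\|_F^2=O(1). \tag{14}$$

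Let $\Pi$ be a clean transcript. An *innovation* is a tuple $y$ with $y_m=(T_m-\hat T_m)x_m$, where the $x_m$ are bounded and $\Pi$-measurable.

**Lemma 4.** *Let $y,y'$ be innovations, and fix $i,i'\ge0$. Then $(\mathcal T^iy)_m$ is hidden from $(\Pi,T_{-m})$. Moreover, $(\mathcal T^iy)_m\perp(\mathcal T^{i'}y')_j$ unless $(i,m)=(i',j)$.*

*Proof.* For the analysis only, continue the protocol for a fixed number of stages. Start from $\Pi^{(0)}=\Pi$ and $y^{(0)}=y$.

In stage $i$, each device $m$ posts a rounding $\bar y^{(i)}_m$ of $y^{(i)}_m$ with error at most $1/d$. This takes $O(d\log d)$ bits. It then sends test bits until it is clean. Let $\Pi^{(i+1)}$ be the new transcript, and let $\hat T_m^{(i+1)}$ be the new conditional mean. Define

$$y_m^{(i+1)}=(T_m-\hat T_m^{(i+1)})\sum_{j\ne m}\bar y_j^{(i)}.$$

Treat $y'$ in the same way within the same stages. Cleanliness and conditional independence give

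$$\mathbb E\big[y^{(i)}_my_m^{(i)\top}\,\big|\,\Pi^{(i)},T_{-m}\big]\preceq cd^{-1/4}I. \tag{15}$$

So $y_m^{(i)}$ is hidden from $(\Pi^{(i)},T_{-m})$. This $\sigma$-field determines the stage-$i$ vectors of the other devices. It also determines the vectors of all earlier stages up to $1/d$. This proves both claims for the stage vectors.

It remains to show that $y^{(i+1)}=\mathcal Ty^{(i)}+o(1)$. The bits of device $m$ in stage $i$ depend only on $(\Pi^{(i)},T_m)$, and hence so does $\hat T_m^{(i+1)}$. For $j\ne m$, (15) and Lemmas 2 and 3 give

$$\mathbb E\|\hat T_m^{(i+1)}y_j^{(i)}\|^2\le cd^{-1/4}\,\mathbb E\|\hat T_m^{(i+1)}\|_F^2=O(d^{-1/4}\log d).$$

Since $\mathcal T$ is bounded, induction gives $y^{(i)}=\mathcal T^iy+o(1)$. ∎

**Lemma 5.** *Let $\Pi$ be a clean transcript and $u_m=\psi_m-\mathbb E[\psi_m|\Pi]$. Then $u_m$ is hidden from $(\Pi,T_{-m})$, and $u_m\perp u_j$ for $j\ne m$. Moreover,*

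$$\mathbb E\psi_m=o(1),\qquad\|\psi_m\|^2=D^0/n+o(1),\qquad\text{where }D^0=N\tau\|e\|^2 .$$

*Proof.* For the empty transcript, $\zeta$ is an innovation up to $o(1)$. Lemma 4 and (10) give, by induction on $i$,

$$\|(\mathcal T^i\zeta)_m\|^2=\tau\rho^i\|e\|^2+o(1).$$

Let $\psi^{[t]}=\sum_{i<t}\mathcal T^i\zeta$. Then $(I-\mathcal T)(\psi-\psi^{[t]})=\mathcal T^t\zeta$. By (12),

$$\limsup_{d\to\infty}\mathbb E\|\psi-\psi^{[t]}\|^2\le c\rho^t, \tag{16}$$

with $c$ independent of $t$. By Lemma 4, the terms of $\psi_m^{[t]}$ are asymptotically centered and orthogonal. Letting $t\to\infty$ proves the last two claims, because $\tau/(1-\rho)=N\tau/n$.

Now take a general $\Pi$. Define $\hat{\mathcal T}$ and $\hat\zeta$ by replacing $T_m$ with $\hat T_m$. Then

$$\mathcal T^i\zeta=\hat{\mathcal T}^i\hat\zeta+\mathcal T^i(\zeta-\hat\zeta)+\sum_{l=1}^i\mathcal T^{i-l}\big[(\mathcal T-\hat{\mathcal T})\hat{\mathcal T}^{l-1}\hat\zeta\big].$$

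The first term is $\Pi$-measurable. Every other term is a power of $\mathcal T$ applied to an innovation. By Lemma 4 and (14), the first two claims hold with $\psi^{[t]}$ in place of $\psi$. They pass to $\psi$ by (16). ∎

Apply Lemma 5 to the empty transcript and use (11). This gives $\|z^*\|^2=R^2+o(1)$, where

$$(nsR)^2=(1+N\tau)\|e\|^2,\qquad D^0=\theta\,(nsR)^2. \tag{17}$$

#### B.4. Cutting the protocol into windows

After each bit of the given protocol, let its sender add test bits until it is clean. Call the bit together with these test bits a *message*.

Fix $\eta>0$ and an integer $J$, and let $c_0$ bound all $\|b_m\|$. A *window* ends with the first message after which some $\hat T_m$ differs from its value at the start of the window by more than $\sqrt\eta/c_0$ in Frobenius norm. It also ends when the protocol does, and later windows are empty.

Let $\Pi_k$ be the transcript after $k$ windows. Each $\Pi_k$ is clean. Orthogonality of martingale increments, Lemma 2 and Markov's inequality give

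$$\mathbb P(\text{the protocol has not ended at }\Pi_J)\le c/(\eta J), \tag{18}$$

with $c$ independent of $\eta$ and $J$.

For $0\le k\le J$ define

$$p_m^k=\mathbb E[\psi_m|\Pi_k],\qquad u_m^k=\psi_m-p_m^k,\qquad b_m^k=\mathbb E[b_m|\Pi_k],$$

$$v_m^k=b_m-b_m^k=\sum_{j\ne m}u_j^k,\qquad q_m^k=T_mb_m^k-p_m^k=u_m^k-T_mv_m^k .$$

The vector $q_m^k$ is a function of $(\Pi_k,T_m)$. It is the part of the error that device $m$ knows but has not yet disclosed. By Lemma 5, both $v_m^k$ and $T_mv_m^k$ are hidden from $(\Pi_k,T_m)$.

**Lemma 6.** *Put $a_m^k=\|p_m^k-p_m^{k-1}\|^2$. The following hold.*

1. *$q_m^k$ is hidden from $\Pi_k$, and $p_m^k-p_m^{k-1}$ is hidden from $\Pi_{k-1}$.*
2. *$a_m^k=\|u_m^{k-1}\|^2-\|u_m^k\|^2+o(1)$, and $\|q_m^k\|^2=\|u_m^k\|^2-\tau\sum_{j\ne m}\|u_j^k\|^2+o(1)$.*
3. *$p_m^k\perp b_m^l$ and $q_m^k\perp b_m^l$ for all $k,l\le J$.*
4. *For each $k$, all devices but at most one satisfy $a_m^k\le\eta+o(1)$.*

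*Proof.* 1. Use $q_m^k=u_m^k-T_mv_m^k$ and $p_m^k-p_m^{k-1}=u_m^{k-1}-u_m^k$.

2. The first identity follows from $u_m^k\perp p_m^k-p_m^{k-1}$. For the second, hiddenness gives $q_m^k\perp T_mv_m^k$ and $q_m^k\perp v_m^k$. Lemma 5 gives $u_m^k\perp v_m^k$. Hence $T_mv_m^k\perp v_m^k$. By (10),

$$\|u_m^k\|^2=\|q_m^k\|^2+\tau\|v_m^k\|^2+o(1).$$

Expand $\|v_m^k\|^2$ using Lemma 5.

3. For $k\le l$, the difference $u_m^k-u_m^l$ is $\Pi_l$-measurable. So Lemma 5 gives $u_m^k\perp u_j^l$ for $j\ne m$. By symmetry this holds for all $k,l$. Also $u_m^k\perp e$. Since $p_m^k=u_m^0-u_m^k+o(1)$, we obtain $p_m^k\perp b_m^l$.

For $l\le k$, part 1 gives $q_m^k\perp b_m^l$. For $l>k$, add the fact that $b_m^l-b_m^k=v_m^k-v_m^l$ is hidden from $(\Pi_k,T_m)$.

4. Let $\hat T_m^k=\mathbb E[T_m|\Pi_k]$. Part 1 and (14) give $p_m^k=\hat T_m^kb_m^k+o(1)$. They also give $\hat T_m^{k-1}(b_m^k-b_m^{k-1})=o(1)$. Therefore

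$$p_m^k-p_m^{k-1}=(\hat T_m^k-\hat T_m^{k-1})\,b_m^k+o(1).$$

Only the last speaker of the window can have $\|\hat T_m^k-\hat T_m^{k-1}\|_F>\sqrt\eta/c_0$. ∎

#### B.5. Counting bits

For finite tuples $X,Y$ of vectors, let $I(X;Y)$ be the mutual information, in nats, between $(\langle g,x\rangle)_{x\in X}$ and $(\langle g,y\rangle)_{y\in Y}$, where $g$ is standard Gaussian. It depends only on the two spans and increases with them. It is a lower semicontinuous function of the joint Gram matrix, because relative entropy is weakly lower semicontinuous.

Let $W\subset\mathbb R^{d'}$ be a fixed subspace of dimension $k\ge1$. Let $U$ be a uniformly random subspace of dimension $l\le d'-k$. Then $\exp(-2I(U;W))$ is Wilks' statistic. It has the law of a product of independent $\mathrm{Beta}(\frac{d'-k-i+1}2,\frac k2)$ variables, $i=1,\dots,l$ [Anderson, 2003, Section 8.4].

A $\mathrm{Beta}(a,b)$ variable has moment $B(a-h,b)/B(a,b)$ of order $-h$. Suppose that $k,l,d-d'\le J+1$, and take $h=(d-3J-3)/2$. Then $a-h\ge\frac12$ for every factor, and

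$$\mathbb E\exp\big((d-3J-3)\,I(U;W)\big)\le d^{\,c}. \tag{19}$$

The bound is trivial if either subspace is zero.

**Lemma 7.** *There are bounded tuples $X_m=(p_m^k+q_m^k+o(1))_{k\le J}$ and $Y_m=(p_m^k+o(1))_{k\le J}$ such that, for every $t>0$,*

$$\mathbb P\Big(\sum_mI(X_m;Y_m)\le r\ln2+t\Big)\to1 .$$

*Proof.* By Lemma 6(3), we can choose numbers $\sigma_d\to0$ so slowly that all the inner products in that statement, divided by $\sigma_d$, are still $o(1)$.

Consider the matrix $[b_m^0,\dots,b_m^J]$. Let $P_m$ project onto its left singular vectors with singular value at least $\sigma_d$. Then

$$\|b_m^k-P_mb_m^k\|\le\sigma_d,\qquad P_mp_m^k=o(1),\qquad P_mq_m^k=o(1).$$

So the tuples

$$X_m=\big((I-P_m)T_mP_mb_m^k\big)_k,\qquad Y_m=\big((I-P_m)p_m^k\big)_k$$

have the required form.

Fix a possible value $\pi$ of $\Pi_J$. It determines $P_m$, all $b_m^k$ and $Y_m$. Keep these fixed, and draw $T_1,\dots,T_n$ from their *unconditioned* law.

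The law of $T_m$ is invariant under conjugation by rotations that fix the range of $P_m$ pointwise. Hence, given its dimension, the span of $X_m$ is uniformly distributed in $\ker P_m$. These spans are independent for different $m$. By (19),

$$\mathbb P\Big(\sum_mI(X_m;Y_m)>r\ln2+t\Big)\le d^{\,cn}\exp\big(-(d-3J-3)(r\ln2+t)\big).$$

Take a union bound over the at most $2^{rd+d^{3/4}+1}$ strings $\pi$ of length at most $rd+d^{3/4}$. The total tends to zero. By Lemma 3, a longer transcript has probability $o(1)$. ∎

#### B.6. The potential argument

Put $D^k=\sum_m\|u_m^k\|^2$ for $k\ge1$. We claim that

$$D^J\ge D^0\,2^{-2r/N}-2N\eta-o(1). \tag{20}$$

The Gram matrix of the finitely many vectors in Lemmas 6 and 7 is bounded. So every subsequence has a further subsequence along which it converges in law. It suffices to prove (20), without the error term, for almost every realization of such a limit.

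In the limit, all the orthogonality relations and identities above are exact. Lower semicontinuity and the portmanteau theorem give $\sum_mI(X_m;Y_m)\le r\ln2$.

Identify the limit vectors with jointly Gaussian variables. By Lemma 6(1), the three objects $q_m^k$, $p_m^k-p_m^{k-1}$ and $(p_m^l)_{l<k}$ are independent. The chain rule gives

$$I(X_m;Y_m)\ge\sum_{k=1}^JI\big(p_m^k+q_m^k;\,p_m^k\,\big|\,(p_m^l)_{l<k}\big)\ge\frac12\sum_{k=1}^J\ln\Big(1+\frac{a_m^k}{\|q_m^k\|^2+\eta}\Big). \tag{21}$$

This is the calculation used in sequential rate–distortion theory [Gorbunov, Pinsker, 1974].

Put $w_m^k=\|q_m^k\|^2+2\eta$, and write $\bar w$ for the mean of the coordinates of $w$. Lemma 6(2) gives

$$w_m^k=w_m^{k-1}-a_m^k+\tau\sum_{j\ne m}a_j^k,\qquad\bar w^k=\frac{D^k}N+2\eta .$$

For $w$ with positive coordinates, define

$$\Xi(w)=\frac1{1+\tau}\Big[\sum_m\ln w_m+\tau nN\ln\bar w\Big].$$

Since $n(1+\tau N)=N(1+\tau)$, the inequality of arithmetic and geometric means gives $\Xi(w)\le N\ln\bar w$. Equality holds at $w^0$, whose coordinates are equal by Lemma 5.

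A *move of size $a$ by device $m$* subtracts $a$ from $w_m$ and adds $\tau a$ to every other coordinate. It lowers $\bar w$ by $(1-\rho)a/n=a/N$. Along such a move,

$$-\frac{d\,\Xi}{da}=\frac1{w_m}-\frac\tau{1+\tau}\Big[\sum_j\frac1{w_j}-\frac n{\bar w}\Big]\le\frac1{w_m}, \tag{22}$$

by the inequality of arithmetic and harmonic means.

Pass from $w^{k-1}$ to $w^k$ by $n$ moves, of sizes $a_m^k$. Let the exceptional device of Lemma 6(4), if there is one, move first. All later moves then have size at most $\eta$. So at the end of its own move, coordinate $m$ is at least

$$w_m^k-\rho\eta\ge\|q_m^k\|^2+\eta .$$

In particular, all coordinates stay positive. By (22), the move of device $m$ lowers $\Xi$ by at most $\ln\big(1+a_m^k/(\|q_m^k\|^2+\eta)\big)$. Summing over all moves and using (21),

$$N\ln\frac{D^0+2N\eta}{D^J+2N\eta}\le\Xi(w^0)-\Xi(w^J)\le2r\ln2 .$$

This proves (20).

Return to finite $d$. Projecting $\hat z$ onto the ball of radius $\|e\|/(n\mu)$ cannot increase its error, so we may take $\hat z$ bounded. On the event that the protocol has ended at $\Pi_J$, (11) shows that $ns(z^*-\hat z)$ equals $\sum_mu_m^J$ plus a bounded $\Pi_J$-measurable vector. By Lemma 5, (17) and (20), on this event

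$$\|\hat z-z^*\|^2\ge\theta R^2\,2^{-2r/N}-\frac{2N\eta}{(ns)^2}-o(1).$$

Choose $\eta$ with $2N\eta<\gamma(ns)^2$. By (18), the upper limit of the failure probability is at most $c/(\eta J)$. Since $J$ is arbitrary, Theorem 2 follows. ∎

### C. Proof of Theorem 3

**Lower bound.** Scale $e$ so that $R<1$. By (11), $F_m(z^*)=\frac1n\sum_j\psi_j-\psi_m$. Lemma 5, (17) and (6) then give

$$\|F_m(z^*)\|^2=\frac{n-1}{n^2}D^0+o(1)=\frac{N-n}{N-n+1}\,\ell^2R^2+o(1).$$

So problem (5) belongs to its class with probability tending to one. Apply Theorem 2, and let $R\to1$ and $\gamma\to0$.

For $\mathcal S$, use the problem for $\mathcal V$ with $L=\sqrt{\mu^2+\delta^2}$ and $F_0(z)=\mu z-e/n$. This $F_0$ is deterministic, and $F_m-F_0$ is $\delta$ times an isometry. So Assumption 3 holds, and the normalization holds whenever $\|z^*\|\le1$.

For odd $d$, add a coordinate on which all operators act as multiplication by $\mu$, and use continuity of the bound in $r$.

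**Upper bound.** A signed Top K message consists of a set of $K$ indices, their signs and the amplitude $\|\Delta\|$. Round the amplitude without bias to a multiple of $1/d$. This preserves the first identity in (4) and adds at most $d^{-2}$ to the second. So it adds $O(d^{-2})$ to each recursion in Section A, and $O(1/d)$ over at most $rd$ iterations.

If an amplitude exceeds $d$, the device signals this and the server outputs 0. Monotonicity gives $\lambda\|\tilde x\|\le\|\tilde h_m+\lambda\tilde z\|$. Together with Assumption 3 in the class $\mathcal S$, this bounds the squared norm of every compressed vector by a constant times $\Psi$ or $\Upsilon$. These have bounded expectations. So the probability of stopping in this way is $O(1/d)$, and the error in that case is at most 1.

Since $K\to\infty$ and $K/d\to0$, a message takes at most

$$\log_2\binom dK+K+O(\log d)\le(1+o(1))\,K\log_2\frac dK$$

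bits. By Lemma 1, a budget of $rd$ bits allows $k$ iterations with $\alpha k\ge2r\ln2-o(1)$. Theorem 1 then bounds the error by $2\cdot2^{-2r/N}+o(1)$, uniformly over the class. In $\mathcal S$ the same holds with $N_\beta$.

**The ratio in $\mathcal S$.** Here $N^2=nN+(n-1)\delta^2/\mu^2$. With $x=n/N\in(0,1)$,

$$\frac{N_\beta}N=\frac xn+\frac x\beta+\sqrt{\frac{1-x}{1-\beta}} .$$

For $\beta=\frac12$ this is at most $2.5x+\sqrt{2(1-x)}\le2.7$. If $\delta/(\mu\sqrt n)\to\infty$, then $x\to0$, and the choice $\beta=\sqrt x$ makes the ratio tend to 1. ∎
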